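# MINIMAX NONPARAMETRIC REGRESSION WITH AN ARBITRARY ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

In the theory of kernel *M*-estimation, the error distribution acts through a single variance ratio. We determine how far this principle extends when that distribution is known but otherwise arbitrary. For a random design and Hölder smoothness $\beta\ge3$, the minimax sample size is given by a formula in the Fisher information of the Gaussian-smoothed errors. The formula holds up to logarithmic factors, uniformly over all error distributions. For every $\beta<3$ it can be wrong by a power, and we find the worst power exactly. This equals $41/45$ when $\beta=2$, and changes form infinitely often as $\beta\uparrow3$.

*AMS subject classifications.* Primary 62G08; secondary 62C20, 62G35.

*Key words and phrases.* Discrete errors, *M*-estimation, minimax lower bound, random design, smoothed Fisher information.

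**1. Introduction and summary.** Suppose that

$$Y_i=m(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where the $x_i$ are uniform on $[0,1]$, the $\varepsilon_i$ have distribution $F$, and all these variables are independent. Härdle and Gasser (1984), for fixed designs, and Hall and Jones (1990), for random ones, showed that $F$ enters the asymptotic squared error of a kernel *M*-estimate only through

$$\operatorname{var}\{\psi(\varepsilon)\}/\{E\psi'(\varepsilon)\}^2.\tag{1.2}$$

Hall and Jones selected $\psi$ from Huber's family by cross-validation, and raised the possibility of an unrestricted choice. The best choice reduces (1.2) to the reciprocal of the Fisher information. Optimising over bandwidth and $\psi$ is thus the right goal if the difficulty of (1.1) is governed by what one observation reveals about a shift. We ask whether this is so for every $F$.

Answers are available for special classes. Regular errors are treated by Stone (1982), Efromovich (1996), Zhao and Yang (2023) and Young, Shah and Samworth (2026). Densities with irregular endpoints permit faster rates [Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014)]. Baraud, Birgé and Sart (2017) give general upper bounds in Hellinger distance. The usual lower bounds need nearby regression functions to generate nearby distributions. For general $F$ those distributions may be mutually singular.

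We measure information after adding a little normal noise to the errors. This device goes back to Stone (1975), and Gupta, Lee, Price and Valiant (2022) developed it for a known, arbitrary location family. Compton and Valiant (2025) show that two-point Hellinger bounds need not be attainable in such families.

Section 2 defines the sample size $M(\delta)$ which the smoothed version of (1.2) prescribes for accuracy $\delta$, and compares it with the minimax sample size $N(\delta)$. *Up to logarithms, the two agree for all $F$ if and only if $\beta\ge3$.* With less smoothness, a few neighbouring observations can jointly reveal more than this calculation allows. Their effect is measured by

$$\kappa=\kappa(\beta)=\inf_{j\ge2}\frac{(j-1)^2}{j\sum_{a=1}^{j-1}\min(a,\beta)},\tag{1.3}$$

where $j$ is the number of observations combined. Section 3 gives the largest possible discrepancy in terms of $\kappa$. Close pairs of design points are known to play a related part in variance estimation [Shen, Gao, Witten and Han (2020)].

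We take $F$ and $\beta$ as known, so the lower bound applies also to every adaptive procedure. We do not optimise logarithmic factors or consider computation. For $\beta<3$ we determine the worst discrepancy, rather than $N(\delta)$ for each individual $F$. Section 4 contains examples, and Sections 5 and 6 the proofs.

**2. Minimax sample size.** Fix $\beta>0$ and let $b$ be the largest integer less than $\beta$. Let $\Sigma$ consist of the functions on $[0,1]$ with

$$m(0)=0,\qquad \max_{0\le a\le b}\|m^{(a)}\|_\infty\le1,\qquad |m^{(b)}(x)-m^{(b)}(x')|\le|x-x'|^{\beta-b}.$$

Since $F$ is not centred, the first condition assigns the intercept to $F$. Define $N(\delta)$ as the least $n$ for which some estimate, possibly randomised, satisfies

$$\sup_{m\in\Sigma}P(\|\hat m-m\|_2>\delta)\le\tfrac14.$$

Let $U$ be standard normal and independent of $\varepsilon$. Write $f_r$ for the density of $\varepsilon+rU$, and put

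$$I(r)=\int (f_r')^2/f_r,\qquad J(r)=r^2I(r).$$

Then $I$ is nonincreasing, $0<J\le1$, and $1/I(r)$ is the infimum of (1.2) for the errors $\varepsilon+rU$. Define

$$M(\delta)=\inf_{0<r\le\delta}\frac{r^{-1/\beta}}{J(r)},\qquad M_*(\delta)=\delta^{-1/\beta}\inf_{0<r\le\delta}\frac{(\delta/r)^\kappa}{J(r)}.$$

Throughout, $c$ and $C$ are positive constants depending only on $\beta$, whose values may change.

THEOREM 2.1. *For every $F$ and $\delta\le c$,*

$$N(\delta)\le CM(\delta)\log M(\delta).$$

*This is achieved, even in the supremum norm, by a local polynomial M-estimate with a global smoothness constraint.*

THEOREM 2.2. *For every $F$ and $\delta\le c$,*

$$N(\delta)\ge cM_*(\delta)\{\log M_*(\delta)\}^{-C}.$$

*If $\beta\ge3$, then $M_*=M$.*

To check the last assertion, take $j\to\infty$ and $j=2$ in (1.3), obtaining

$$\kappa\beta\le1,\qquad 2\kappa\beta\le\max(1,\beta).\tag{2.1}$$

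For $\beta\ge3$ and $j\ge3$, the sum in (1.3) is at most $\beta(j-2)$, while $j=2$ gives the value $1/2$. Hence $\kappa=1/\beta$. For $\beta<3$ and $j\ge3$, the sum is $\beta(j-1)-\gamma$, where $\gamma=(\beta-1)_++(\beta-2)_+<\beta$. Taking $j$ large then shows that $\kappa<1/\beta$ and that the infimum is attained.

**3. Fewer than three derivatives.** Put

$$\vartheta=(1+2\beta^2\kappa)/(1+2\beta),$$

so that $\vartheta<1$ exactly when $\beta<3$.

THEOREM 3.1. *For every $F$,*

$$\vartheta\le\liminf_{\delta\to0}\frac{\log N(\delta)}{\log M(\delta)}\le\limsup_{\delta\to0}\frac{\log N(\delta)}{\log M(\delta)}\le1.$$

*For each $\beta<3$, the first inequality is an equality for some symmetric $F$ having a density and finite moments of all orders. Consequently no larger exponent can replace $\kappa$ in Theorem 2.2.*

Pairs attain the infimum in (1.3) for $\beta\le5/3$, where $\kappa=1/\{2\min(1,\beta)\}$. At $\beta=2$, the smoothness assumed by Hall and Jones, triples are best, and

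$$\kappa=4/9,\qquad\vartheta=41/45.$$

Every term in (1.3) exceeds $1/3$ at $\beta=3$. The best $j$ therefore tends to infinity as $\beta\uparrow3$.

**4. Examples.** If $J(r)\asymp r^\alpha$ as $r\to0$, then $M(\delta)\asymp M_*(\delta)\asymp\delta^{-\alpha-1/\beta}$, and our bounds match for all $\beta$. Finite Fisher information corresponds to $\alpha=2$, uniform errors to $\alpha=1$, and errors with an atom to $\alpha=0$.

Uniformity in $F$ matters when errors are finely discretised. Let $F$ live on $s\mathbb Z$, with masses proportional to the standard normal density. Then $I(r)\asymp1$ for $s\log(1/s)\le r\le1$, and $J(r)\asymp1$ for $r\le cs$. For $\beta\ge3$ it follows that, apart from powers of $\log\{1/(s\delta)\}$,

$$N(\delta)\asymp\begin{cases}\min(\delta^{-2-1/\beta},\,s^{-1/\beta}),&\delta\ge s,\\ \delta^{-1/\beta},&\delta<s.\end{cases}$$

Thus discreteness does not improve the rate until $n$ is about $s^{-1/\beta}$. There the attainable accuracy drops abruptly from $n^{-\beta/(2\beta+1)}$ to $n^{-\beta}$.

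The extremal distribution in Theorem 3.1 mixes discretised normals with slightly different spans, which act like the scales of a vernier. When $\beta=2$, it permits squared error $n^{-36/41+o(1)}$ along a sequence of sample sizes at which $M$ predicts $n^{-4/5+o(1)}$.

**5. Proofs for Section 2.** We derive the two theorems first, and then establish Lemmas 5.1–5.4. The lower bound uses a truncated second moment, as in Ingster and Suslina (2003), and the decomposition of Calderón and Zygmund (1952). The organisation of Lemma 5.4 by nearly neutral clusters recalls the multiscale analysis of Coulomb gases [Fröhlich and Spencer (1981)].

PROOF OF THEOREM 2.1. Choose $r\le\delta$ with $r^{-1/\beta}/J(r)\le2M(\delta)$, and write $J=J(r)$. Then $J(r/2)\le CJ$ and $\log(1/r)\le C\log M(\delta)$. The function

$$D(t)=J^{-1/2}\|f_r^{1/2}(\cdot-rt)-f_r^{1/2}\|_2$$

is even and subadditive, and $D(t)\le|t|/2$. Lemma 5.1 and Taylor's formula in $L^2$ give $D(t)\ge|t|/4$ for $|t|\le\tau$, where $\tau=\tau(\beta)\in(0,1)$.

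Let $c_1$ be small. Divide $[0,1]$ into intervals $B$ of length $h\asymp(c_1r)^{1/\beta}$. There is a set $\mathscr P$ of at most $(c_1r)^{-C}$ polynomials of degree at most $b$ such that, on $B$, each $\theta\in\Sigma$ is within $c_1r$ of a chosen $\theta_B\in\mathscr P$. With independent standard normal $U_i$, put

$$l_B(p)=\sum_{x_i\in B}\log f_r\{Y_i+rU_i-p(x_i)\}.$$

Let $\hat m$ minimise $\max_B\{\max_{p\in\mathscr P}l_B(p)-l_B(\theta_B)\}$ over $\theta\in\Sigma$. Direct calculation and Lemma 5.1 give

$$Ee^{\{l_B(p)-l_B(m)\}/2}\le\exp\Big[-\tfrac12nJ\int_BD^2\{(p-m)/r\}\Big],\qquad Ee^{l_B(m)-l_B(m_B)}\le e^{Cc_1^2nhJ}.$$

Apply Markov's inequality for all $B$ and $p$, and compare the criterion at $\hat m$ and $m$. If $n$ is a sufficiently large multiple of $M(\delta)\log M(\delta)$, then with probability at least $3/4$,

$$h^{-1}\int_BD^2(\pi_B)\le Cc_1^2\quad\text{for all }B,\qquad\text{where }\pi_B=(\hat m_B-m_B)/r.\tag{5.1}$$

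Suppose $\|\hat m-m\|_\infty>r$. Since $\hat m(0)=m(0)$, we have $|\hat m-m|=\tau r/2$ somewhere. So some $|\pi_B|$ takes a value in $[\tau/4,3\tau/4]$. If the oscillation $w$ of $\pi_B$ on $B$ is at most $\tau/8$, then $D(\pi_B)\ge\tau/32$ on $B$. Otherwise, equivalence of norms on polynomials gives a subinterval of length $ch$ on which $h|\pi_B'|\asymp w$. There $\pi_B$ sweeps an interval of length at least $c\tau$. The mean of $D^2$ over that interval is at least $c$, because $D(t)+D(t+u)\ge u/4$ for $0\le u\le\tau$. Either case contradicts (5.1) when $c_1$ is small. □

PROOF OF THEOREM 2.2. Fix a smooth $\zeta\ne0$ supported in $(0,1)$, with $|\zeta|\le1/2$. Divide $[0,1]$ into intervals of equal length $h$, chosen so that $R=ch^\beta$ lies between $40\delta/\|\zeta\|_2$ and $C\delta$. Put

$$M_0=\inf_{0<r\le1}r^{-\kappa}/J(Rr)\ge1.$$

Monotonicity of $I$ gives $M_0\asymp hM_*(\delta)$. From now on $\Lambda$ denotes a quantity $C\{\log(3M_0)\}^C$, not always the same.

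Let $L$ be the least integer with $2^{-L}<M_0^{-3}$. Take a smooth $\eta\ge0$, supported in $[-1,1]$, whose integer translates sum to 1, and set $\eta_a(x)=x^a\eta(x)$. Define

$$g(x)=\frac cL\sum_{\ell=1}^L\ \sum_{l=1}^{2^{\ell+2}-1}\ \sum_{a=0}^2 2^{-\beta\ell}\xi_{\ell la}\,\eta_a(2^{\ell+2}x-l),\tag{5.2}$$

where the $\xi$'s are independent with a fixed $C^\infty$ density of compact support. For small $c$, the Hölder norm of $g$ is at most 1 and $\|g\|_\infty\le\|\zeta\|_2/4$.

On each interval, independently, let $m$ be a rescaled copy of $R(\sigma\zeta+g)$, with $\sigma$ uniform on $\{0,1\}$. Then $m\in\Sigma$ if the constant in $R$ is small. Suppose $nh\le M_0/(100\Lambda)$. A given interval contains at most $M_0/\Lambda$ design points with probability at least $0.99$. By Lemma 5.2, applied to $\varepsilon/R$, every guess of its $\sigma$ is wrong with probability exceeding $0.44$.

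Given $\hat m$, guess each $\sigma$ according as $\hat m$ is nearer in $L^2$ to $0$ or to the copy of $R\zeta$. A wrong guess contributes at least $hR^2\|\zeta\|_2^2/16\ge100h\delta^2$ to $\|\hat m-m\|_2^2$. If $\hat m$ met the requirement defining $N(\delta)$, the expected proportion of wrong guesses would be at most $0.26$. Hence $N(\delta)>M_0/(100h\Lambda)$. □

LEMMA 5.1. *For every $F$ and $|t|\le r$, both $\int(f_r'')^2/f_r$ and $\|(f_r^{1/2})''\|_2^2$ are at most $2r^{-2}I(r/2)$, and*

$$\int f_r(\cdot-t)^2/f_r\le1+4t^2I(r/2).$$

PROOF. Scale so that $r=1$, and let $p$ be the $N(0,3/4)$ density. The Cauchy–Schwarz inequality gives

$$\int(f_{1/2}'*v)^2/f_1\le I(1/2)\int v^2/p.$$

Take $v=p'$ for the first bound and $v=\int_0^tp(\cdot-u)\,du$ for the third. Integration by parts gives $2\int(f_1')^4/f_1^3=3\int(f_1')^2f_1''/f_1^2$, whence $\int(f_1')^4/f_1^3\le\frac94\int(f_1'')^2/f_1$. Expanding $(f_1^{1/2})''$ now yields the second. □

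In the remaining lemmas we assume that

$$J(r)\le r^{-\kappa}/M_0,\qquad0<r\le1.\tag{5.3}$$

LEMMA 5.2. *Let $P_\sigma$ be the law of $k$ observations from (1.1), with $m=\sigma\zeta+g$ and $g$ integrated out. For a suitable $\Lambda$ and all $k\le M_0/\Lambda$, the total variation distance between $P_0$ and $P_1$ is at most $1/10$.*

PROOF. Normal smoothing preserves (5.3), and total variation is weakly lower semicontinuous. We may therefore assume that $F$ is a convolution with a normal law of small positive variance, and has density $f$. We consider only designs in which $0,1,x_1,\dots,x_k$ are at least $M_0^{-3}$ apart. The others have probability at most $Ck^2M_0^{-3}$.

Given the design, the responses have density $E\prod_if\{y_i-m(x_i)\}$. Expand this product using (5.5) of Lemma 5.3. In each term, give observation $i$ the *mark* $z_i=z$ if it contributes $b_z$. Otherwise it is unmarked and $z_i=0$.

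For a set $V$ of marked points, put $Z(V)=\sum_{i\in V}z_i$. Let $T_0(V)$ be the sum of $\log_2(1/\text{length})$ over the intervals into which $V$ cuts $[0,1]$. Call $V$ *tight* if

$$T_0(V)>\kappa Z(V).$$

We first discard terms containing a tight set. Inserting a point at distances $u,v$ from its neighbours increases $T_0$ by $\log_2(u^{-1}+v^{-1})$. Thus $T_0-\kappa Z$ is supermodular, and by induction every nonempty union of minimal tight sets is tight.

By Möbius inversion, the indicator that a term is discarded is $\sum_Va(V)$, summed over subsets of its marked points. Here $a(V)$ depends only on the positions and marks in $V$, and $|a(V)|\le2^{|V|}$. It vanishes unless $V$ is a nonempty union of minimal tight sets. For fixed marked $V$, the choices at each remaining observation add up to a translate of $f$, which has integral 1. Summing over marks, the discarded part therefore has expected $L^1$ norm at most

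$$\sum_{j\ge1}(k\Lambda/M_0)^j\int2^{T_0(\{1,\dots,j\})}\,dx\le\sum_{j\ge1}(k\Lambda/M_0)^j.\tag{5.4}$$

The integral, over separated $x_1<\dots<x_j$, is at most $(j+1)^2(3\log M_0)^j$, since the longest interval has length at least $1/(j+1)$.

The retained part is $\prod_iq(y_i)+\sum_{S\ne\varnothing}W_S$, where $S$ is the set of observations not contributing $q$. Given the design, the $W_S$ are orthogonal in $L^2\{1/\prod q(y_i)\}$. Let $|S|=j$, number its points in increasing order, and put

$$\Gamma(x,\omega)=\Big|E\exp\Big\{\mathrm i\sum_{i=1}^j\omega_ig(x_i)\Big\}\Big|.$$

Tensor products preserve inequalities between nonnegative definite kernels. So Lemma 5.3 gives

$$\|W_S\|^2\le\Lambda^j\sum\int\Gamma^2\prod_i\mu_{z_i}(d\omega_i),$$

where the sum is over markings with no tight set.

Divide each frequency axis into *bands*: $|\omega|<2$ for $s=0$, and $2^s\le|\omega|<2^{s+1}$ for $s\ge1$. No bump of level $L$ in (5.2) meets two design points, so $\Gamma\le\prod_i\min(1,\Lambda2^{\beta L}/|\omega_i|)$. Use this for one factor $\Gamma$, and Lemma 5.4 for the other. Summation over bands costs $\Lambda^j$. It follows that $E\sum_S\|W_S\|^2$ is also bounded by the right side of (5.4).

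For $k\le M_0/\Lambda$ with $\Lambda$ large enough, both $P_\sigma$ are thus within $1/20$ of the law under which the responses are independent of the design and have density $\prod q(y_i)$. □

Say that a measure $\mu$ *dominates* a family of functions $v_t$, $|t|\le1$, if the kernel

$$\int e^{\mathrm i\omega(t-t')}\mu(d\omega)-\int v_tv_{t'}/q$$

is nonnegative definite.

LEMMA 5.3. *For $f$ as above there are a positive density $q$ and a decomposition*

$$f(y-t)=q(y)+w_t(y)+\sum_{z=1}^{z^*}b_z(y-t),\qquad|t|\le1,\tag{5.5}$$

*with $z^*\le\Lambda$, $\int w_t=\int b_z=0$ and $\|b_z\|_1\le C2^{\kappa z}/M_0$. The families $w_t$ and $b_z(\cdot-t)$ are dominated by finite measures $\mu_0$ and $\mu_z$, which satisfy*

$$\mu_z[-u,u]\le\Lambda u^\kappa/M_0\tag{5.6}$$

*for $u\ge1$ if $z=0$, and for $1\le u\le2^z$ if $z\ge1$. For $z\ge1$ and every interval $B$,*

$$\mu_z(B)\le\Lambda2^{\kappa z}(1+2^{-z}|B|)/M_0.\tag{5.7}$$

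PROOF. Let $q$ be the convolution of $f_1$ with $e^{-|y|}/2$. Then $q(y+t)\le e^{|t|}q(y)$, the ratio $f/q$ is bounded, and $q$ has Fisher information at most $1/M_0$. Write $\phi_r$ for the $N(0,r^2)$ density.

Since $\partial f_r/\partial r=rf_r''$, Lemma 5.1 gives $\|\partial f_r^{1/2}/\partial r\|_2^2\le I(r/2)$. Integrate over $[r,1]$, and use convexity of squared Hellinger distance to compare $f_1$ with $q$, and $q$ with $q*\phi_r$. For $r\le1$ this yields

$$\|f_r^{1/2}-q^{1/2}\|_2^2+\|(q*\phi_r)^{1/2}-q^{1/2}\|_2^2\le Cr^{-\kappa}/M_0.\tag{5.8}$$

Consider the maximal dyadic intervals $B$, of length at most 1, with $\int_Bf>C_0\int_Bq$. For large $C_0$ none has length 1. Put $z^*=1+\lceil\kappa^{-1}\log_2M_0\rceil$. For $z<z^*$, let $p_z$ be $f$ restricted to the maximal intervals of length $2^{-z}$, and let $p_{z^*}$ be the remainder of $f$. Then

$$\int p_z\le C2^{\kappa z}/M_0,\qquad\int_Bp_z\le C\int_Bq\quad\text{whenever }|B|=2^{-z}.\tag{5.9}$$

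The second bound follows from maximality. The first is trivial for $z=z^*$. Otherwise it follows from (5.8), because $f_r\ge cr^{-1}\int_Bf\ge4q$ on a maximal interval $B$ of length $r$.

Take a bounded kernel $K$ on $[-1,1]$ with integral 1 and vanishing moments of orders $1,\dots,\lceil\kappa\rceil$. With $K_z=2^zK(2^z\cdot)$, define

$$b_z=p_z-p_z*K_z,\qquad v=\sum_zp_z*K_z-q,\qquad w_t=v(\cdot-t)+q(\cdot-t)-q.$$

This gives (5.5). By (5.9) and Taylor expansion of $\phi_r$, for $r\le1$,

$$|v|\le\Lambda q,\qquad\|b_z*\phi_r\|_1\le Cr^{-\kappa}/M_0,\qquad|b_z*\phi_r|\le C(1+2^{-z}/r)q.$$

Now $v*\phi_r=(f_r-q)+(q-q*\phi_r)-\sum_zb_z*\phi_r$. Each term $u$ on the right has $\int\min(u^2/q,|u|)\le Cr^{-\kappa}/M_0$, while the left side is bounded by $\Lambda q$. Hence

$$\int\frac{(v*\phi_r)^2}q\le\frac{\Lambda r^{-\kappa}}{M_0},\qquad\int\frac{(b_z*\phi_r)^2}q\le\frac{Cr^{-\kappa}(1+2^{-z}/r)}{M_0}.\tag{5.10}$$

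For $u=v$ or $b_z$, Plancherel's theorem and bounded overlap show that the translates of $u$ are dominated by the measure with density

$$C\sum_{l\in\mathbb Z}q(l)^{-1}\big|\{\eta(\cdot-l)u\}^\wedge(\omega)\big|^2.\tag{5.11}$$

Temporarily replace $\eta$ here by $\phi_1$. With $\rho^2=1+r^2$,

$$[\{\phi_1(\cdot-l)u\}*\phi_r](y)=\phi_\rho(y-l)\,(u*\phi_{r/\rho})\{l+(y-l)/\rho^2\}.$$

So the modified measure of $[-1/r,1/r]$ obeys the corresponding bound in (5.10), up to a constant. The original measure is at most a constant times its convolution with the rapidly decreasing function $|(\eta/\phi_1)^\wedge|$. This proves (5.6) for these measures.

For (5.7), it suffices to take $|B|=2^{-z}$. Modulate to the centre of $B$ and convolve with the uniform density $K_0$ on $[0,2^{-z}]$. By (5.9),

$$\int_B\big|\{\eta(\cdot-l)b_z\}^\wedge\big|^2\le C\big\||\eta(\cdot-l)b_z|*K_0\big\|_2^2\le Cq(l)\|\eta(\cdot-l)b_z\|_1.$$

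Substitution in (5.11) gives the result.

Finally, multiply $t\mapsto q(\cdot-t)-q$ by a smooth cutoff equal to 1 on $[-1,1]$. The resulting $L^2(1/q)$-valued function has squared $H^1$ norm at most $C/M_0$. It can thus be written $\int e^{\mathrm i\omega t}H(\omega)\,d\omega$, with $(\int\|H\|)^2\le C/M_0$. By the Cauchy–Schwarz inequality it is dominated by $(\int\|H\|)\|H(\omega)\|\,d\omega$. Let $\mu_0$ be twice the sum of this measure and that for $v$. □

LEMMA 5.4. *Fix marks $z_1,\dots,z_j$ and bands $s_1,\dots,s_j$, and let $\nu_i$ be $\mu_{z_i}$ restricted to band $s_i$. Then*

$$\iint\Gamma(x,\omega)\prod_i\nu_i(d\omega_i)\,dx\le(\Lambda/M_0)^j,$$

*where $x_1<\dots<x_j$ ranges over separated designs with no tight set.*

PROOF. *Step 1: clusters.* Call $i$ *strong* if it is marked and $s_i\ge z_i$. Otherwise call it *weak*, and reset $z_i=s_i$. Remove the factor $\Lambda2^{\kappa z_i}/M_0$ from $\nu_i$. By Lemma 5.3, what remains has mass at most $2^{s_i-z_i}$. For strong $i$, it gives an interval $B$ mass at most $1+2^{-z_i}|B|$.

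Regard $[0,1]$ as a circle, and add the origin as a point with $z_0=0$. A weak point is *dead* at level $\ell$ if $\beta\ell>z_i$. All other points are *live*. At level $\ell=0,\dots,L$, link consecutive live points whose gap is at most $2^{-\ell}$. The resulting chains are *clusters*, and each dead point is a cluster by itself. These partitions are nested, so we may speak of parent and child clusters. There is one cluster at level 0, and every point is alone at level $L$.

All links are determined by giving, for each point, the last level at which it is linked to its right. There are at most $\Lambda^j$ possibilities, and we fix one.

*Step 2: constraints.* At most $2j$ live clusters differ from their parents and avoid the origin. For such a cluster $A$, of level $\ell$, let $\lambda_A\ge1$ be the least power of 2 for which

$$\Big|\sum_{i\in A}\omega_i(x_i-x_{i'})^a\Big|\le\lambda_A2^{(\beta-a)\ell},\qquad i'\in A,\quad a=0,1,2.\tag{5.12}$$

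Consider the level $\ell$ bumps in (5.2) that meet $A$. Their supports contain no other live point, and are disjoint from those for other live clusters of that level. Let $n_A$ count the points in these supports. In the product of characteristic functions forming $\Gamma$, let $u_A$ be the largest absolute argument belonging to these bumps.

The bumps reproduce quadratics on $A$, and dead points have $|\omega_i|\le2^{\beta\ell+1}$. Hence $\lambda_A\le\Lambda n_A^3(1+u_A)$. Also $\sum n_A\le jL$, so $\prod n_A\le\Lambda^j$ by the inequality of the means. Rapid decay of the characteristic function of $\xi$ now gives

$$\Gamma\le\Lambda^j\prod_A\lambda_A^{-C'}$$

for any fixed $C'$. We may therefore fix the $\lambda_A$, replace $\Gamma$ by the indicator of (5.12), and ignore factors bounded by $\Lambda^j\prod\lambda_A^C$. We call these factors, and their logarithms, *negligible*. We assume that the remaining region of integration is nonempty.

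For a set $V$ of points, define

$$T(V)=\sum_A(|A\cap V|-1)_+.$$

Here and below, $\sum_A$ runs over all clusters of levels $1,\dots,L$. Form a spanning tree on $V$ as follows. In each cluster, choose a point of $V$ from every child meeting $V$, and join these points in their order along the chain. An edge $e$ made at level $\ell$ has length at most $n_e2^{-\ell}$, where $n_e$ is the number of links it covers. The levels of the edges add up to $T(V)$. Since $\sum n_e\le CjL$, the product $\prod n_e$ is negligible.

It follows that, if $0\in V$, the positions of $V$ range over a set of measure at most $2^{-T(V)}$, apart from a negligible factor. Moreover, the sum of $\log_2(1/\text{length})$ over the edges is at most $T_0(V\setminus\{0\})$, because the minimum spanning tree on a circle consists of gaps. As there is no tight set,

$$T(V)\le\kappa Z(V)+\sum_e\log_2n_e\quad\text{if $V$ contains no weak point}.\tag{5.13}$$

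*Step 3: families.* Rank the origin first, then the strong points by increasing $z_i$, and then the weak points. The *head* of a cluster is its first point. For $i\ne0$, let $D_i$ be the last level at which $i$ is not a head. Call the head of its cluster at that level its *predecessor*, and write $A_i$ for its cluster at level $D_i+1$. Let $t_i$ be the last level at which $i$ is not alone. At the next level it is dead or subject to (5.12), so

$$z_i\le\beta t_i+C+\log_2\lambda_{\{i\}},\tag{5.14}$$

with the last term omitted in the former case.

Say that $i$ is *bound* to its predecessor if it is strong and $\beta D_i>z_i$. These bonds divide the points into rooted trees, called *families*. We make one adjustment. Suppose a family avoiding the origin consists of three points $o,o',o''$, with $o''$ bound to $o'$ and $o'$ to $o$. If $s_o<z_{o'}$, we *split* it by declaring $o'$ unbound.

For a family $Q$, let $z_Q$ be the value of $z$ at its root, which is the least in $Q$. Then

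$$T(Q)=\sum_{i\in Q\text{ bound}}D_i\ge\{Z(Q)-z_Q\}/\beta.\tag{5.15}$$

A path of predecessors can leave a cluster only through its head. Thus, if $Q$ meets two children of a cluster, it contains their heads and the head of the cluster. In particular, each cluster supplies tree edges for at most one family. The errors in (5.13) therefore remain negligible when summed over all families.

*Step 4: pivots.* We now choose points whose positions will be integrated using (5.12) with $a=1,2$. Put

$$\gamma_1=(\beta-1)_+,\qquad\gamma_2=\min\{(\beta-2)_+,\gamma_1/2\},\qquad\gamma=\gamma_1+\gamma_2.$$

Call a family *large* if it avoids the origin and has at least three points.

When $\beta>2$, we select one cluster for each large family $Q$. For $|Q|/2<p\le|Q|$, the clusters containing at least $p$ points of $Q$ are nested. Let $A(p)$ be the deepest. It has at least two children meeting $Q$. Call it *exceptional* if it has exactly two, one of which consists only of its head $o$. The other then contains $p-1$ points of $Q$, and we denote its head by $o'$. The *loss* of $A(p)$ is $z_{o'}-z_o$ if it is exceptional, and zero otherwise.

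Let $p_Q=\lceil(|Q|+3)/2\rceil$. If $|Q|=3$, select $A(3)$. If $|Q|\ge4$, select whichever of $A(p_Q)$ and $A(p_Q-1)$ has smaller loss, and call that loss $\Delta_Q$. In all other cases, including $|Q|=3$ or $\beta\le2$, put $\Delta_Q=0$. If both candidates are exceptional, the point $o'$ of the first is the head of the second. Then $Z(Q)-|Q|z_Q\ge(p_Q-1)\Delta_Q+(p_Q-2)\Delta_Q$. So in every case

$$z_Q+\Delta_Q\le Z(Q)/|Q|.\tag{5.16}$$

Call a cluster *proper* if it avoids the origin and has at least two points. A proper cluster is *rich* if it is a selected cluster or an ancestor of one. If $\beta\le1$ there are no pivots. Otherwise, working upwards from level $L$, give each proper cluster one pivot, or two if it is rich. A proper child offers its pivots to its parent. A one-point child offers that point, unless it is the parent's head. The rules are:

(a) A cluster which is not rich accepts one offer.

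(b) A cluster with a rich child accepts the offer of one such child.

(c) Any other rich cluster was selected for some $Q$. If it is not exceptional, it accepts offers from two children meeting $Q$. If it is exceptional, it takes $o$ and accepts the offer of the child containing $o'$.

In the last case call $o$ an *exceptional pivot*. Then $t_o=D_{o'}$, and $o'$ is not a pivot. Every other pivot has $t_i=D_i$ and heads no cluster of two or more points. Consequently every cluster of two or more points contains a nonpivot.

*Step 5: integration.* Fix $\omega$ and the positions of the nonpivots. Consider a proper cluster, of level $\ell$, whose pivots are not accepted by its parent. Use (5.12) there, centred at a nonpivot. Apart from negligible factors, a single pivot $i$ is confined to a set of measure $2^{(\beta-1)\ell-s_i}$.

Two pivots $i,i'$ brought together at level $t$ lie in different live children, so $|x_i-x_{i'}|>2^{-t-1}$. The map from their positions to the sums with $a=1,2$ is then at most two-to-one, with Jacobian $2|\omega_i\omega_{i'}(x_i-x_{i'})|$. They are therefore confined to measure $2^{(2\beta-3)\ell+t-s_i-s_{i'}}$.

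These pivots enter the other constraints just used only at ancestors of the cluster. Integrating the pivots of larger clusters first, we may multiply the bounds. By Step 2, the nonpivot positions then contribute 2 to the power

$$-\sum_{i\ne0}D_i+\sum_{\text{pivots}}t_i.$$

Next integrate the frequencies, retaining the factor $2^{-s_i}$ for each pivot. For a strong nonpivot $i$, use (5.12) with $a=0$ on $A_i$. This contributes the exponent $(\beta D_i-z_i)_+$. For weak points and pivots use total mass, obtaining the exponent $0$ for a weak nonpivot and $-z_i$ for a pivot. There are two modifications.

(i) If $o$ is an exceptional pivot and $|Q|\ge4$, use the constraint on $A_o$ for $\omega_{o'}$. Together $o$ and $o'$ contribute at most $-z_o+(\beta D_o-z_o)_+$.

(ii) If $o$ is an exceptional pivot and $|Q|=3$, or if $o$ was the root of a family that was split, then $\beta D_o\le z_o\le s_o$. Use the constraint on $A_o$ for $\omega_o$, at negligible cost. That constraint also bounds the sum of frequencies over $A_o\setminus\{o\}$ by $C\lambda_{A_o}2^{s_o}$. Use this for $\omega_{o'}$, obtaining $(s_o-z_{o'})_+$. Together $o$ and $o'$ contribute $-z_{o'}$ in the exceptional case, and $0$ in the split case.

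Each constrained frequency occurs only in its own constraint and in constraints on strictly larger sets. These bounds may therefore also be multiplied. Their exponents add up to at most

$$\sum_{i\text{ bound}}(\beta D_i-z_i)-\beta\sum_{\text{pivots}}t_i+\sum_Q\Delta_Q.$$

Collecting terms, a single pivot has reduced the exponent by $(\beta-1)(t_i-\ell)$, and a pair by

$$(\beta-1)(t_i-t)+(\beta-1)(t_{i'}-t)+(2\beta-3)(t-\ell).$$

Put $G(A)=\gamma_11\{A\text{ proper}\}+\gamma_21\{A\text{ rich}\}$. The reductions total at least $\sum_AG(A)-Cj$. Let $d(A)$ be the number of families meeting $A$, so that

$$\sum_{i\ne0}D_i=\sum_QT(Q)+\sum_A\{d(A)-1\}.$$

Restoring the factors removed in Step 1, we bound the integral by $M_0^{-j}2^\Phi$ times a negligible factor, where

$$\Phi=\sum_Q\{(\kappa-1)Z(Q)+z_Q+\Delta_Q+(\beta-1)T(Q)\}-\sum_A\{d(A)-1+G(A)\}.\tag{5.17}$$

*Step 6: the exponent.* It remains to show that $\Phi$ is at most negligible. For $Q$ avoiding the origin, put

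$$G_Q(A)=\gamma_11\{|A\cap Q|\ge2\}+\gamma_21\{A\text{ is the cluster selected for }Q\text{ or an ancestor of it}\}.$$

For the family of the origin put $G_Q=0$. Let $V_3$ be the union of that family and the large families. Let $V_2$ consist of $V_3$ and the roots of the other two-point families. Write $d_2(A)$ and $d_3(A)$ for the numbers of families meeting $A\cap V_2$ and $A\cap V_3$. Let $d_1(A)$ count the one-point families in $A$, excluding the origin, if $|A|\ge2$, and be zero otherwise. With $\alpha=(\beta-2)_+$, we claim that

$$d-1+G\ge\sum_QG_Q+\kappa\beta d_1-\alpha(d_2-1)_+-\gamma_2(d_3-1)_+.\tag{5.18}$$

If $d_2\ge1$, then $d\ge d_1+d_2$ and $\sum_QG_Q-G\le\gamma_1(d_2-1)+\gamma_2(d_3-1)_+$, whether or not $A$ contains the origin. This gives (5.18). If $d_2=0$, then $d=|A|$ and every $G_Q(A)$ vanishes. We then need only

$$p-1+\gamma_1\ge\kappa\beta p,\qquad p\ge2,\tag{5.19}$$

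which follows from (2.1).

For $a=2,3$ we have $\sum_A(d_a-1)_+=T(V_a)-\sum_{Q\subset V_3}T(Q)$. Apply (5.13) to $V_2$ and $V_3$, and substitute (5.18) into (5.17). Apart from negligible terms, this bounds $\Phi$ by a sum over families. Write $Z=Z(Q)$, $T=T(Q)$ and $\theta=\alpha+\gamma_2$, and consider first the families avoiding the origin.

A one-point family $\{i\}$ contributes $\kappa(z_i-\beta t_i)$. These terms are dealt with by (5.14).

A two-point family contributes

$$(\kappa-1)Z+(1+\alpha\kappa)z_Q+(\beta-1-\gamma_1)T\le\tfrac12Z\{\kappa(2+\alpha)-(1+\gamma_1)/\beta\}\le0.$$

Here we used $z_Q\le Z/2$, $T\ge Z/(2\beta)$ and (2.1).

For a large family of size $p$, we have $\gamma_1\ge2\gamma/3$ and $p_Q-2\le2(p-1)/3$. It follows that $G_Q(A)\ge\gamma(|A\cap Q|-1)_+/(p-1)$ for every $A$. By (5.16), the contribution is at most

$$(\kappa-1+p^{-1})Z+\{\beta-1-\gamma/(p-1)\}T+\theta(\kappa Z-T).\tag{5.20}$$

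This is linear in $T$. By (5.13) and (5.15), it suffices to check $T=\kappa Z$ and $T=(1-p^{-1})Z/\beta$. At the first value, (5.20) is nonpositive provided

$$\kappa\le\frac{(p-1)^2}{p\{\beta(p-1)-\gamma\}}.$$

For $\beta\le3$ this follows from (1.3), and for $\beta>3$ from $\gamma\ge\beta$. At the second value, the condition is

$$\kappa\beta p(1+\theta)\le(p-1)(1+\theta)+\gamma.$$

For $\beta\le2$ this is (5.19). For $\beta>2$ we have $1+\theta=\gamma$, and it reduces to $\kappa\beta\le1$.

The family of the origin contributes (5.20) with $p=\infty$. This is nonpositive at both $T=\kappa Z$ and $T=Z/\beta$, again because $\kappa\beta\le1$. □

**6. Proof of Theorem 3.1.** Since $J\le1$ and $\beta\kappa\le1$,

$$\delta^{1/\beta}M_*(\delta)\ge\{\delta^{1/\beta}M(\delta)\}^{\beta\kappa}.$$

Also $M(\delta)\le\delta^{-2-1/\beta}/I(1)$ for $\delta\le1$. The stated inequalities now follow from Theorems 2.1 and 2.2. Any exponent in $(\kappa,1/\beta]$ would give a strictly larger lower limit, so it remains to construct an extremal $F$.

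Fix $\beta<3$ and a large constant $R$. Let $s_1$ be small and $s_{l+1}=\exp(-1/s_l)$, and put $L_l=\log(1/s_l)$. At stage $l$, with $s=s_l$, use the span $s$ and the spans $s(\Delta)$ defined by

$$1/s(\Delta)=1/s+1/\Delta,$$

where $\Delta$ runs over the powers of 2 in $[s,s^{-R}]$. For each span, take the discretised normal law of Section 4 and convolve it with a normal law of standard deviation $s^{R+2}$. Centre these components at distinct multiples of $L_l$ in $[L_l,CL_l^2]$, and give each a weight proportional to $\exp(-L_l^{1/2})$. Mix over all stages and attach a random sign. The resulting $F$ is symmetric, with a density and finite moments of all orders.

Take $\delta=s^{1/(2\beta+1)}$, with $s=s_l$ and $l\to\infty$. Lemmas 6.1 and 6.2 give

$$M(\delta)\ge\delta^{-2-1/\beta+o(1)},\qquad N(\delta)\le\delta^{-1/\beta-2\beta\kappa-o(1)}.$$

The ratio of the two exponents tends to $\vartheta$. □

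LEMMA 6.1. *For this $F$ and $\delta$, $M(\delta)\ge s^{-1/\beta+o(1)}$.*

PROOF. Smooth a discretised normal law of span at most $s$ at a scale $r\in[sL_l,2]$. By Poisson summation, its density is that of $N(0,1+r^2)$ multiplied by $1+e$, where $\|e\|_\infty+\|e'\|_\infty\to0$ uniformly. Its Fisher information is therefore bounded. Components from earlier stages have information at most $s_{l-1}^{-2R-4}=s^{-o(1)}$.

By convexity, $I(r)\le s^{-o(1)}$ for $sL_l\le r\le\delta$. In that range,

$$r^{-1/\beta}/J(r)\ge\delta^{-2-1/\beta}s^{o(1)}=s^{-1/\beta+o(1)}.$$

For $r<sL_l$, use $J\le1$. □

LEMMA 6.2. *For each $\epsilon>0$ and all large $l$, $N(\delta)\le\lceil\delta^{-1/\beta}(\delta/s)^\kappa s^{-\epsilon}\rceil$.*

PROOF. Let $n$ be the stated bound. With probability tending to 1, every error is within $L_l/8$ of its component's centre. Since $|m|\le1$, we can then recognise the observations from the positively centred components of stage $l$, together with their spans. We retain only these. With probability tending to 1, their normal perturbations are all at most $s^{R+3/2}$ in absolute value.

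Choose any $\hat m\in\Sigma$ whose retained residuals are all within $s^{R+3/2}$ of their translated lattices. On the events above, $m$ is one such function. So $\rho=\hat m-m$ satisfies

$$\operatorname{dist}\{\rho(x_i)/s',\mathbb Z\}\le Cs^{R+1/2}\tag{6.1}$$

at each retained observation of span $s'$.

Suppose $d<\|\rho\|_\infty\le2d$, where $d\le2$ is one of $\delta,2\delta,4\delta,\dots$, and put $h=d^{1/\beta}$. The interpolation inequality for Hölder norms gives $\|\rho^{(a)}\|_\infty\le Cdh^{-a}$ for $a\le b$. Moreover, $|\rho|\ge d/2$ on an interval of length $ch$.

Let $j$ attain the infimum in (1.3). Then $j\ge\beta$, since $j=2$ is not optimal when $\beta>2$. For small constants $c_1,c_2$, put

$$B=\sum_{a=1}^{j-1}\min(a,\beta),\qquad S=c_1s/d,\qquad\lambda=c_2S^{(j-1)/B},\qquad H=S\lambda^{-\beta}.$$

Consider any $j$ points $x_i=x+\lambda hu_i$, with $u_i\in[0,1]$. There are more than $H^{j-1}$ integer vectors with $0\le k_1,\dots,k_{j-1}\le H$ and $\sum_{i\le j}k_i=0$. Classify them by their sums $\sum k_iu_i^a$, $1\le a\le b$, using intervals of length $S\lambda^{-a}$. The number of classes is at most

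$$C\prod_{a=1}^b\lambda^{a-\beta}=Cc_2^BH^{j-1}.$$

Two vectors therefore share a class. Their difference is a nonzero integer vector with

$$\sum k_i=0,\qquad|k_i|\le jH,\qquad\Big|\sum k_iu_i^a\Big|\le S\lambda^{-a}\quad(1\le a\le b).$$

Fix such a vector as a function of the positions alone. Taylor's formula gives

$$\Big|\sum k_i\rho(x_i)\Big|\le CdS\le s/100.\tag{6.2}$$

Let $i^*$ maximise $|k_i|$, and choose the power of 2 with $1/16<|k_{i^*}|d/\Delta\le1/8$. It lies in $[s,s^{-R}]$ if $R$ is large. Call the $j$ observations *suitable* if all are retained, observation $i^*$ has span $s(\Delta)$, and the others have span $s$. For suitable observations, (6.1) shows that

$$s^{-1}\sum k_i\rho(x_i)+k_{i^*}\rho(x_{i^*})/\Delta$$

is within $o(1)$ of an integer. If $|\rho(x_{i^*})|\ge d/2$, the second term has modulus in $[1/32,1/4]$, and this contradicts (6.2). It is thus enough to show that, for every $d$, every interval of length $ch$ contains suitable observations.

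Use a Poisson number of observations with mean $n/2$, which is at most $n$ with probability tending to 1. Each cell of a grid of mesh $ch/2$ contains at least $c/\lambda$ disjoint intervals of length $\lambda h$. Components are independent of positions and have weights $s^{o(1)}$. Hence these intervals independently contain suitable observations with probability at least $s^{o(1)}\min(1,n\lambda h)^j$.

Since $d\ge\delta$ and $\kappa=(j-1)^2/(jB)\le1/\beta$,

$$nh\ge(d/s)^\kappa s^{-\epsilon}\ge c\lambda^{-(j-1)/j}s^{-\epsilon}.$$

Also $\lambda\le s^c$. The expected number of successful intervals in each cell therefore exceeds a fixed positive power of $1/s$. There are only polynomially many cells, counting all values of $d$, so a union bound completes the proof. □

## REFERENCES

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

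CALDERÓN, A. P. and ZYGMUND, A. (1952). On the existence of certain singular integrals. *Acta Math.* **88** 85–139.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

EFROMOVICH, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* **24** 1126–1144.

FRÖHLICH, J. and SPENCER, T. (1981). The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* **81** 527–602.

GUPTA, S., LEE, J. C. H., PRICE, E. and VALIANT, P. (2022). Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

HALL, P. and JONES, M. C. (1990). Adaptive *M*-estimation in nonparametric regression. *Ann. Statist.* **18** 1712–1728.

HALL, P. and VAN KEILEGOM, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15** 614–633.

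HÄRDLE, W. and GASSER, T. (1984). Robust non-parametric function fitting. *J. Roy. Statist. Soc. Ser. B* **46** 42–51.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

JIRAK, M., MEISTER, A. and REISS, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

YOUNG, E. H., SHAH, R. D. and SAMWORTH, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

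ZHAO, B. and YANG, Y. (2023). Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
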